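# A characterization of adaptation to an unknown level of error dependence via penalized minimum contrast estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies which risk bounds a single estimator can satisfy in regression with a given design and dependent errors, when a bound on the joint Laplace transform of the errors is known only up to scale. The loss is the square of any seminorm. Call a random function a confounder if its values at the design points form an admissible error vector. We consider risk bounds satisfying a subadditivity condition and a growth condition, which include oracle inequalities for knot selection. Up to constants, such a bound is attainable if and only if no confounder contradicts it, and it is then attained by a penalized minimum contrast estimator. For sub-Gaussian errors and nested symmetric convex function classes, we give an explicit criterion in terms of minimax risks and moduli of continuity.

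Two further results concern Sobolev balls of integer order $m\ge1$, an equally spaced design and stationary Gaussian errors. When the sum of the absolute autocovariances has an unknown bound, the rates $a_nn^{-2m/(2m+1)}$, $a_n\ge1$, can be attained for all $m$, uniformly over each error class, if and only if $a_n\to\infty$. When the autocovariances have a long memory upper bound with unknown exponent, the largest power of the minimax rate that one estimator can always attain is $3/4$.

## 1 Introduction

The accuracy of a regression spline depends mainly on its knots. With independent errors, the knots can be selected by penalized least squares. The risk bounds of Barron, Birgé and Massart [3] then give the optimal squared error rate $n^{-2m/(2m+1)}$ over Sobolev balls without knowledge of the order $m$.

With dependent errors, the right penalty involves the strength of the dependence. Baraud, Comte and Viennet [2] obtained adaptive estimators whose penalty depends on the mixing coefficients. Huang [12] replaced the unknown constants by an arbitrary sequence $a_n\to\infty$ and obtained the rate $a_n(\log n)^{1+\delta}n^{-2m/(2m+1)}$ for geometrically $\beta$-mixing data. For Gaussian errors, Caron, Dedecker and Michel [7] obtained optimal rates without mixing, using a known bound on the spectral radius or on the autocovariances. Their recent paper [8] asks for a fully data-driven penalty and studies candidates by simulation. These works leave open what can be achieved when the dependence is unknown, and whether a diverging factor is ever necessary.

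The general theory of adaptation does not settle these questions. Lepski [15, 16] showed that adaptation is free for some losses and costs a logarithm for others, and gave general sufficient conditions. For a linear functional on convex classes, with Gaussian noise of known level, Donoho [9] characterized the minimax risk, and Cai and Low [6] characterized the cost of adaptation. For the Euclidean loss, Neykov [17] characterized the minimax risk of one bounded convex class. For structured classes and norms, Juditsky and Nemirovski [13] showed that minimizing a suitable norm of the residual is minimax up to logarithms. We know of no necessary and sufficient condition for adaptation that covers general convex classes, a general loss and an unknown level of dependence.

The aim of this paper is to give such a condition. It is an old observation that correlated errors can imitate a trend; see Opsomer, Wang and Yang [18], and Bakushinskii [1] for a deterministic relative. Our main result is a converse. For the light-tailed error classes and the risk bounds specified in Section 2, this imitation is the only obstruction to adaptation, up to constants that do not depend on the sample size, the design or the loss. Section 3 treats spline estimation with an equally spaced design and stationary Gaussian errors. It shows that Huang's diverging factor is necessary and sufficient for uniform adaptation under short memory, and that unknown long memory costs a power of $n$. Section 4 concludes, and the proofs are in Section 5.

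## 2 Attainable Error Bounds for Minimum Contrast Estimators

Consider the regression model

$$Y_i=s(X_i)+W_i,\qquad i=1,\dots,n. \tag{1}$$

The design points are nonrandom elements of an arbitrary set. The function $s$ belongs to a vector space $S$ with a seminorm $\|\cdot\|$, such as an $L^p$ norm, the norm of a derivative, or the absolute value at a point. Write $u_X=(u(X_1),\dots,u(X_n))^T$. Only the linearity of $u\mapsto u_X$ is used in this section, so linear inverse problems are also covered. An estimator is a map $\hat s:\mathbb R^n\to S$ such that $\|\hat s-s\|$ is measurable for each $s$.

The unknown level of dependence $\rho$ belongs to a finite set $\mathcal L\subset[1,\infty)$ containing $1$. No constant below depends on $\mathcal L$. The error class $\mathcal N_\rho$ consists of all distributions of $W=(W_1,\dots,W_n)^T$ such that

$$\log Ee^{h^TW}\le\Lambda_\rho(h)\quad\text{for all }h\in\mathbb R^n .$$

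**Assumption M1.** The functions $\Lambda_\rho:\mathbb R^n\to[0,\infty]$ are even, lower semicontinuous and nondecreasing in $\rho$. For each $\rho$ there is a norm $\sigma_\rho$ such that $\Lambda_\rho(h)\ge\sigma_\rho(h)^2/2$, with equality when $\sigma_\rho(h)\le1$.

One example is $\Lambda_\rho(h)=\rho h^T\Sigma h/2$ with $\Sigma$ positive definite. Then $\mathcal N_\rho$ contains every centered Gaussian vector with covariance at most $\rho\Sigma$. Another example is $\Lambda_\rho(h)=\rho|h|^2/2$ for $\sqrt\rho\max_i|h_i|\le1$ and $\Lambda_\rho(h)=\infty$ otherwise, where $|\cdot|$ is the Euclidean norm. A moving average with summable coefficients, whose centered i.i.d. innovations have an exponential moment, belongs to this class for some $\rho$ not depending on $n$.

The risk of an estimator is

$$R(\hat s,s,\rho)=\sup_{W\in\mathcal N_\rho}E\|\hat s(s_X+W)-s\|^2 .$$

A *risk bound* is a function $r:S\times\mathcal L\to(0,\infty]$. Its *price* $\Pi(r)$ is the infimum of the numbers $C$ for which some estimator satisfies $R(\hat s,s,\rho)\le Cr(s,\rho)$ wherever $r$ is finite.

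**Assumption M2.** The bound $r(s,\rho)$ is nondecreasing in $\rho$. Also, $r(0,\rho)$ is finite, and $r(0,\rho)\le r(s,\rho)$ for all $s$.

**Assumption M3.** We have $\Lambda_\rho(h)=\Lambda_1(\sqrt\rho h)$. There is a constant $K\ge1$ such that, for $u,v\in S$, $0\le\lambda\le1/2$ and $\rho'\le\rho$,

$$r(\lambda(u-v),1)\le K\big(r(u,1)\vee r(v,1)\big),\qquad r(0,\rho)\le(\rho/\rho')^Kr(0,\rho').$$

For example, let the $S_j$ be linear spaces with penalties $\eta_j$ bounded away from zero, and let

$$r(s,\rho)=\inf_j\inf_{u\in S_j}\big(\|s-u\|^2+\rho\eta_j\big).$$

Suppose that any two models lie in a third whose penalty is at most the sum of theirs. Then the conditions on $r$ hold with $K=2$. This covers splines of a given order with free knots, penalized in proportion to their dimension.

A random element of $S$ is called *simple* if it takes finitely many values. A simple $Z$ is a *confounder of level $\rho$* if $Z_X\in\mathcal N_\rho$. The data $Y=Z_X$ can then be read either as the function $Z$ without error or as the function $0$ with admissible errors. Define

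$$\kappa(r)=\sup\frac{E\|Z\|^2}{E\,r(Z,1)+r(0,\rho)}, \tag{2}$$

where the supremum is over $\rho\in\mathcal L$ and confounders $Z$ of level $\rho$.

**Theorem 1** *Under Assumptions M1 and M2, $\Pi(r)\ge\kappa(r)/2$. Suppose that Assumption M3 also holds and that $\kappa(r)<\infty$. Then there are a countable set $S_0\subset S$, a penalty $\eta\le4r(\cdot,1)$, and a contrast $\gamma$ with symmetric convex sublevel sets, such that*

$$\hat s=\arg\min_{u\in S_0}\big(\gamma(Y-u_X)+\eta(u)\big) \tag{3}$$

*satisfies*

$$R(\hat s,s,\rho)\le C_K\,\kappa(r)\big(r(s,1)+r(0,\rho)\big) \tag{4}$$

*whenever $r(s,1)<\infty$. Here $C_K=360(K+8e^{2K})$. In particular,*

$$\kappa(r)/2\le\Pi(r)\le2C_K\,\kappa(r).$$

The proof of Theorem 1 is given in Section 5.1.

**Remark.** For these risk bounds, no estimator improves on penalized minimum contrast estimation by more than a constant factor. Moreover, (4) shows that every attainable bound can be replaced by a term depending only on $s$ plus a term depending only on $\rho$. The usual nonparametric rates have a multiplicative form, which is the source of the negative results below.

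For sub-Gaussian errors and convex classes, the criterion can be made explicit and the growth condition in Assumption M3 can be dropped. Suppose that $\Lambda_\rho(h)=h^T\Sigma_\rho h/2$, where the $\Sigma_\rho$ are positive definite and nondecreasing in $\rho$. For a nonempty symmetric convex set $F\subset S$, define the minimax risk and the squared modulus of continuity by

$$R^*(F,\rho)=\inf_{\hat s}\sup_{s\in F}R(\hat s,s,\rho),\qquad \omega(F,\rho,x)=\sup\{\|v\|^2:\ v\in F,\ v_X^T\Sigma_\rho^{-1}v_X\le x\}.$$

Let $\mathcal F$ be a family of such sets, totally ordered by inclusion, with smallest member $F_0$. Let $r(F,\rho)\in(0,\infty)$ be nondecreasing in both arguments. Its price $\Pi$ is that of the risk bound $r(s,\rho)=\inf\{r(F,\rho):s\in F\in\mathcal F\}$. Put $t(F,\rho)=r(F,1)\vee r(F_0,\rho)$ and

$$Q=\sup_{F,\rho}\frac1{t(F,\rho)}\left[R^*(F,\rho)+\omega\Big(F,\rho,\log\frac{e\,t(F,\rho)}{r(F_0,\rho)}\Big)\right]. \tag{5}$$

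Define $Q'$ in the same way, with $r(F_0,1)$ as the denominator inside the logarithm. In the rest of this section, $c$ and $C$ are positive absolute constants.

**Theorem 2** *In the setting just described, if $\Sigma_\rho=\rho\Sigma_1$, then*

$$cQ\le\Pi\le CQ.$$

*For general nondecreasing $\Sigma_\rho$, we have $cQ\le\Pi\le CQ'$.*

Note that $Q'\le Q\log(e\sup r/\inf r)$, where the extremes are over $\mathcal F\times\mathcal L$. Thus the price is determined up to this logarithm even when the form of the dependence varies with $\rho$.

The first corollary gives the optimal adaptive rate when the level is known. The argument $\rho=1$ is omitted.

**Corollary 1** *In the setting of Theorem 2, let $\mathcal L=\{1\}$ and suppose that $0<R^*(F)<\infty$ for all $F\in\mathcal F$. Put*

$$r^*(F)=R^*(F)+\omega\Big(F,\log\frac{eR^*(F)}{R^*(F_0)}\Big).$$

*One estimator has risk at most $Cr^*(F)$ on every $F\in\mathcal F$. Conversely, if $b\ge1$ and an estimator has risk at most $bR^*(F_0)$ on $F_0$, then its maximal risk on each $F$ is at least $c\,r^*(F)/(1+\log b)$.*

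For Hölder balls, a regular design, $\Sigma_1=I$ and the loss at a point, the modulus term gives Lepski's logarithm. For $\Sigma_1=I$ and the empirical $L^2$ loss, we have $\omega(F,x)\le x/n$ for every $F$.

**Corollary 2** *Suppose that $\Sigma_\rho=\rho\Sigma_1$. Let $F$ be symmetric and convex, with $0<R^*(F,\rho)<\infty$ for $\rho\in\mathcal L$. Then one estimator has risk at most $CR^*(F,\rho)$ on $F$ at every level. On the other hand, every estimator satisfies*

$$R^*(F,\rho)\le C\Big(\sup_{s\in F}R(\hat s,s,1)+R(\hat s,0,\rho)\Big). \tag{6}$$

The proofs of Theorem 2 and the corollaries are given in Section 5.3.

**Remark.** Inequality (6) explains the diverging factor for a general loss. Suppose that $\hat s$ has risk at most $aR^*(F,1)$ on $F$ at level $1$, and that $R^*(F,\rho)\ge2CaR^*(F,1)$. Then $R(\hat s,0,\rho)\ge aR^*(F,1)$, so at level $\rho$ the estimator gains nothing on any subclass containing $0$. In the other direction, if $\hat s$ attains bounds $r(F)$ at level $1$, then $\sqrt a\,\hat s(Y/\sqrt a)$ attains $a\,r(F)$ at all levels $\rho\le a$.

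## 3 Application to Adaptive Spline Estimation

The classes $\mathcal N_\rho$ contain degenerate and nonstationary errors. In this section we show that the obstruction persists for nondegenerate stationary Gaussian errors, and we match it with explicit spline estimators.

Let $n\ge3$, $X_i=i/n$ and $\|u\|_n^2=|u_X|^2/n$. Risk now means $E\|\hat s-s\|_n^2$. For $m=1,2,\dots$, put

$$F_m=\Big\{s\in W_m^2[0,1]:\ \sum_{k=0}^m\int_0^1(s^{(k)})^2\le1\Big\},\qquad \varepsilon_{n,m}=n^{-2m/(2m+1)}.$$

Take $\Lambda_\rho(h)=\rho|h|^2/2$. Let $\mathcal G(\rho)$ be the class of centered stationary Gaussian errors whose autocovariances satisfy $\sum_{k\in\mathbb Z}|c(k)|\le\rho$. Then $\mathcal G(\rho)\subset\mathcal N_\rho$.

The estimator is a variant of the one in [12]. An index $j$ consists of integers $q,J\ge1$ and a set of $k\ge0$ knots from $\{1/2^J,\dots,(2^J-1)/2^J\}$. Let $S_j$ be the space of splines of order $q$ with these knots, and put

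$$\ell_j=q+k+J+\log\binom{2^J-1}{k}.$$

For $a>0$, let $\hat s_a$ minimize

$$\frac1n\sum_{i=1}^n(Y_i-u(X_i))^2+\frac{24a\ell_j}{n} \tag{7}$$

over $j$ and $u\in S_j$.

We also use a data-driven value of $a$, based on differences in the spirit of Hall and Van Keilegom [11]. For large $n$, let $V_i=Y_i-Y_{i+\lfloor\sqrt n\rfloor}$ and $N=\lfloor n/2\rfloor$, and define

$$\hat c(k)=\frac1{2N}\sum_{i=1}^NV_iV_{i+|k|},\qquad \hat a=1+\sum_{|k|\le\log n}|\hat c(k)|.$$

**Theorem 3** *There are positive constants $c_m$ and $C_m$, depending only on $m$, for which the following hold.*

*(i) If $a\ge\rho\ge1$, then $\hat s_a$ has risk at most $C_ma\varepsilon_{n,m}$ for all $s\in F_m$ and all errors in $\mathcal N_\rho$.*

*(ii) Let $1\le a\le c_m/\varepsilon_{n,m}$. Suppose that an estimator has risk at most $a\varepsilon_{n,m}$ on $F_m$ under i.i.d. $N(0,1)$ errors. Then its risk at $s=0$ is at least $a\varepsilon_{n,m}$ for some errors in $\mathcal G(C_ma^{1+1/(2m)})$.*

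*(iii) Let $a_n\ge1$. A sequence of estimators such that*

$$\sup_{s\in F_m}\ \sup_{W\in\mathcal G(\rho)}E\|\hat s-s\|_n^2=O(a_n\varepsilon_{n,m})\quad\text{for every fixed }m\text{ and }\rho$$

*exists if and only if $a_n\to\infty$.*

*(iv) For every $m$ and every summable sequence $\bar c(k)$, the estimator $\hat s_{\hat a}$ has risk $O(\varepsilon_{n,m})$, uniformly over $F_m$ and over centered stationary Gaussian errors with $|c(k)|\le\bar c(k)$.*

Parts (iii) and (iv) show where the difficulty lies. The diverging factor can be removed when the autocovariances have a common summable envelope, even an unknown one. It cannot be removed when only their absolute sum is bounded. In particular, no calibration of the penalty reproduces the uniform short memory bound of [7, Corollary 3.1] without knowledge of the level.

For long memory, let $0<\alpha<1$, and let $\mathcal H(\alpha)$ be the class of centered stationary Gaussian errors with $|c(k)|\le2(1+|k|)^{-\alpha}$. This is the type of condition used in [7, 8]. The minimax rate over $F_m\times\mathcal H(\alpha)$ is $n^{-\beta(m,\alpha)}$, where

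$$\beta(m,\alpha)=\frac{2m\alpha}{2m+\alpha}.$$

This rate goes back to Hall and Hart [10], and it is also obtained in the proof below.

**Theorem 4** *Consider maximal risks over $F_m\times\mathcal H(\alpha)$, for integers $m\ge1$ and $0<\alpha<1$.*

*(i) If $m<m'$ and $\alpha>\alpha'$, then no sequence of estimators attains the minimax rate for both $(m,\alpha)$ and $(m',\alpha')$.*

*(ii) A sequence of estimators with risk $O(n^{-\tau\beta(m,\alpha)})$ for every $(m,\alpha)$ exists if and only if $\tau\le3/4$. The value $3/4$ is attained by the least squares linear spline with $\lceil n^{1/4}\rceil$ equal knot intervals.*

By the criterion in (ii), no data-driven selection of knots improves on a fixed choice. The proofs of Theorems 3 and 4 are given in Section 5.4.

## 4 Conclusion

Under Assumptions M1–M3, the price of a risk bound equals the ratio (2) up to a constant, and a penalized minimum contrast estimator attains it. For sub-Gaussian errors of unknown scale and nested symmetric convex classes, the price is given up to absolute constants by (5). In the Sobolev problems of Section 3, unknown short memory costs an arbitrarily slowly diverging factor, and unknown long memory costs a quarter of the exponent in the worst case.

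The general contrast is obtained by a separation argument, and no efficient algorithm is claimed for it. The lower bounds concern a given design and are uniform over classes of errors. They do not show that $a_n$ is necessary for one fixed geometrically mixing series with a random design, which is the setting of [12].

## 5 Proofs

### 5.1 Proof of Theorem 1

For any estimator and any confounder $Z$ of level $\rho$,

$$E\|Z\|^2\le2E\|\hat s(Z_X)-Z\|^2+2E\|\hat s(Z_X)\|^2\le2E\,R(\hat s,Z,1)+2R(\hat s,0,\rho). \tag{8}$$

The last step uses that the zero error belongs to $\mathcal N_1$ and that $Z_X\in\mathcal N_\rho$. Hence $\kappa(r)\le2\Pi(r)$.

For the upper bound, call $Z$ a *$(\rho,x)$-confounder* if it is simple, has a symmetric distribution, and satisfies

$$\log Ee^{h^TZ_X}\le\Lambda_\rho(h)+x\quad\text{for all }h.$$

Such an element becomes a confounder when it is made rare.

**Fact 1** *Let $Z$ be a $(\rho,x)$-confounder with $x\ge0$. Let $\xi$ be an independent Bernoulli variable with mean $p=e^{-x}/4$. Then $\xi Z$ is a confounder of level $\rho$.*

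Proof. We have $Ee^{\xi h^TZ_X}=1+pf(h)$, where $f(h)=E\cosh(h^TZ_X)-1$. Put $\sigma=\sigma_\rho(h)$. If $0<\sigma\le1$, the power series of $\cosh$ gives

$$f(h)\le\sigma^2f(h/\sigma)\le\sigma^2e^{x+1/2}.$$

Therefore $1+pf(h)\le1+\sigma^2/2\le e^{\Lambda_\rho(h)}$. If $\sigma>1$, then $e^{\Lambda_\rho(h)}\ge e^{1/2}>4/3$, so $1+pf(h)\le1+e^{\Lambda_\rho(h)}/4\le e^{\Lambda_\rho(h)}$. ∎

The next lemma says that a set carrying no $(\rho,x)$-confounder can be separated from the errors by a convex set. Let $U=\{w:|h^Tw|\le\sigma_1(h)\text{ for all }h\}$, which is a neighborhood of zero.

**Lemma 1** *Suppose that Assumption M1 holds. Let $x\ge1$, and let $T\subset S$ be a symmetric set in which no $(\rho,x)$-confounder takes all its values. Then there is an open symmetric convex set $A\supset U$ such that $z_X\notin A$ for all $z\in T$, and*

$$P(W\notin A)\le e^{-\theta x}\quad\text{for all }W\in\mathcal N_{\rho'}$$

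*whenever $\theta\ge1$ and $\Lambda_{\rho'}(\theta h)\le\theta\Lambda_\rho(h)$ for all $h$.*

The proof of Lemma 1 is given in Section 5.2. We apply it at a geometric sequence of accuracies and combine the resulting tests in the manner of Lepski [16]. Write $\psi(\rho)=r(0,\rho)$. For $k\ge0$, put

$$t_k=4^k\psi(1),\qquad B_k=\{u:r(u,1)\le t_k\},\qquad\rho_k=\max\{\rho\in\mathcal L:\psi(\rho)\le t_k\}.$$

For a number $M\ge0$, put

$$T_k=\{(u-v)/3:\ u,v\in B_k,\ \|u-v\|^2>Mt_k\}.$$

**Lemma 2** *Suppose that Assumptions M1 and M2 hold. Suppose that for every $k$ there is $x_k\ge1$ with the following properties.*

*(a) For each $\rho\le\rho_k$ there is $\theta\ge1$ such that $\Lambda_\rho(\theta h)\le\theta\Lambda_{\rho_k}(h)$ for all $h$, and $\theta x_k\ge2\log(t_k/\psi(\rho))$.*

*(b) No $(\rho_k,x_k)$-confounder takes all its values in $T_k$.*

*Then an estimator of the form (3) satisfies $R(\hat s,s,\rho)\le10M(r(s,1)+\psi(\rho))$ whenever $r(s,1)<\infty$.*

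Proof. Let $A_k$ be the set given by Lemma 1 for $T_k$, $\rho_k$ and $x_k$. By (a),

$$P(W\notin A_k)\le(\psi(\rho)/t_k)^2\quad\text{if }W\in\mathcal N_\rho\text{ and }\psi(\rho)\le t_k. \tag{9}$$

With $\min\emptyset=\infty$, define

$$\Gamma(w)=\min\{t_l:\ w\in A_k\text{ for all }k\ge l\},\qquad\gamma(w)=\Gamma(w/2),\qquad\eta(u)=\min\{t_k:u\in B_k\}.$$

Since $r(u,1)\ge t_0$, we have $\eta(u)\le4r(u,1)$.

Choose a countable set $S_0$ such that, for every $k$, the vectors $u_X$ with $u\in S_0\cap B_k$ are dense among those with $u\in B_k$. The criterion in (3) takes only finitely many values below any finite bound, so its minimum is attained. Taking the first minimizer in an enumeration of $S_0$ gives a measurable estimator.

Suppose that $\Gamma(W)$ and $\eta(s)$ are finite. Choose $u\in S_0$ with $\eta(u)\le\eta(s)$ and $s_X-u_X\in U$. The vector $(Y-u_X)/2$ is the midpoint of $W$ and $s_X-u_X$, so $\gamma(Y-u_X)\le\Gamma(W)$. Consequently,

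$$\gamma(Y-\hat s_X)+\eta(\hat s)\le\Gamma(W)+\eta(s).$$

Let $t_k$ be the largest of the four terms in this inequality. Then $s$ and $\hat s$ belong to $B_k$, while $W$ and $(Y-\hat s_X)/2$ belong to $A_k$. By symmetry and convexity,

$$\frac{(\hat s-s)_X}3=\frac13W-\frac23\cdot\frac{Y-\hat s_X}2\in A_k .$$

Thus $(\hat s-s)/3\notin T_k$, which gives

$$\|\hat s-s\|^2\le Mt_k\le M(\Gamma(W)+\eta(s)).$$

Finally, let $l$ be the least index with $t_l\ge\psi(\rho)$. By (9),

$$E\,\Gamma(W)\le t_l+\sum_{k\ge l}t_{k+1}P(W\notin A_k)\le4\psi(\rho)+\frac{16}3\psi(\rho)\le10\psi(\rho).$$

In particular, $\Gamma(W)$ is almost surely finite, and the lemma follows. ∎

To complete the proof of Theorem 1, write $\kappa=\kappa(r)$ and take

$$x_k=2\log\frac{t_k}{\psi(\rho_k)}+4K,\qquad M=36\kappa(K+8e^{2K}).$$

Verification of (a). Take $\theta=(\rho_k/\rho)^{1/2}$. Then $\Lambda_\rho(\theta h)=\Lambda_{\rho_k}(h)\le\theta\Lambda_{\rho_k}(h)$. By Assumption M3,

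$$2\log\frac{t_k}{\psi(\rho)}\le2\log\frac{t_k}{\psi(\rho_k)}+4K\log\theta\le\theta x_k .$$

Verification of (b). Suppose that $Z$ is a $(\rho_k,x_k)$-confounder with values in $T_k$. By Jensen's inequality, $Z/2$ is a $(\rho_k,x_k/2)$-confounder. Its values have the form $(u-v)/6$, so $r(Z/2,1)\le Kt_k$ and $\|Z/2\|^2>Mt_k/36$. Apply Fact 1 to $Z/2$, with

$$p=\frac{e^{-x_k/2}}4=\frac{e^{-2K}\psi(\rho_k)}{4t_k}.$$

The definition of $\kappa$ gives

$$\frac{pMt_k}{36}<\kappa\big(pKt_k+\psi(1)+\psi(\rho_k)\big)\le\kappa pt_k(K+8e^{2K}).$$

This contradicts the choice of $M$.

Lemma 2 now gives (4). Since $r(s,1)+r(0,\rho)\le2r(s,\rho)$, the bound on $\Pi(r)$ follows. ∎

### 5.2 Proof of Lemma 1

The separating function is a mixture of exponentials, as in Robbins [19]. A related duality for tests under moment constraints is developed by Larsson, Ramdas and Ruf [14].

Let $\mathcal M$ be the weakly compact set of probability measures on the one-point compactification of $\mathbb R^n$. For $\mu\in\mathcal M$, put

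$$g_\mu(w)=\int\cosh(h^Tw)\,e^{-\Lambda_\rho(h)}\mu(dh),$$

where the integrand is zero at infinity. By Assumption M1, the integrand is bounded and upper semicontinuous in $h$ for each $w$. Hence the sets

$$\mathcal M_z=\{\mu\in\mathcal M:\ g_\mu(z_X)\ge e^x\},\qquad z\in T,$$

are closed.

We claim that any finitely many of these sets intersect. Otherwise, for some $z_1,\dots,z_d\in T$, the convex set

$$\{(g_\mu((z_i)_X))_{i\le d}:\ \mu\in\mathcal M\}$$

is disjoint from $[e^x,\infty)^d$. A separating hyperplane has a normal with nonnegative coordinates, because the second set is unbounded in every positive coordinate direction. Hence there is a probability vector $\pi$ such that

$$\sum_i\pi_i\,g_\mu((z_i)_X)\le e^x\quad\text{for all }\mu\in\mathcal M.$$

Let $Z$ equal each of $z_i$ and $-z_i$ with probability $\pi_i/2$. Taking $\mu$ to be the point mass at $h$ gives $Ee^{h^TZ_X}\le e^{\Lambda_\rho(h)+x}$. Thus $Z$ is a $(\rho,x)$-confounder in $T$, contrary to the hypothesis.

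By compactness, some $\mu$ belongs to every $\mathcal M_z$. Put $A=\{w:g_\mu(w)<e^x\}$. The function $g_\mu$ is finite, even and convex, so $A$ is open, symmetric and convex. It contains no $z_X$ with $z\in T$. For $w\in U$, the integrand is at most $\exp(\sigma_1(h)-\sigma_1(h)^2/2)\le e^{1/2}$. Hence $U\subset A$.

Finally, Jensen's inequality and $\cosh^\theta y\le\cosh\theta y$ give, for $W\in\mathcal N_{\rho'}$,

$$E\,g_\mu(W)^\theta\le\int_{\{\Lambda_\rho<\infty\}}E\cosh(\theta h^TW)\,e^{-\theta\Lambda_\rho(h)}\mu(dh)\le1 .$$

Markov's inequality completes the proof. ∎

### 5.3 Proofs of Theorem 2 and the Corollaries

Let $\Delta(F,\rho)$ be the supremum of $E\|Z\|^2$ over confounders of level $\rho$ with values in $F$. Apply Theorem 1 to the single error class $\mathcal N_\rho$ and the bound equal to $1$ on $F$ and to $\infty$ elsewhere. Here $K=1$, the price is $R^*(F,\rho)$, and $\kappa=\Delta(F,\rho)/2$. Therefore

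$$\Delta(F,\rho)/4\le R^*(F,\rho)\le C\Delta(F,\rho). \tag{10}$$

We also have

$$\omega(F,\rho,\lambda x)\le\lambda\,\omega(F,\rho,x)\ \text{ for }\lambda\ge1,\qquad\omega(F,\rho,1)\le4R^*(F,\rho). \tag{11}$$

The first inequality follows by replacing $v$ with $v/\sqrt\lambda$. For the second, note that $v$ multiplied by a random sign is a confounder when $v_X^T\Sigma_\rho^{-1}v_X\le1$, and use (10).

The main step is an exponential tilt. It turns a $(\rho,x)$-confounder into the sum of one fixed function and a multiple of a confounder.

**Lemma 3** *Let $\Lambda_\rho(h)=h^T\Sigma_\rho h/2$, and let $Z$ be a $(\rho,x)$-confounder with values in a symmetric convex set $F$. Then some value $z$ of $Z$ satisfies*

$$\|z\|\le\omega(F,\rho,8x)^{1/2}+4R^*(F,\rho)^{1/2}.$$

Proof. Write $\Sigma=\Sigma_\rho$ and $L(h)=\log Ee^{h^TZ_X}$. The function $L(h)-h^T\Sigma h$ vanishes at zero and is at most $x-h^T\Sigma h/2$. It therefore has a global maximizer $h_*$, and $h_*^T\Sigma h_*\le2x$.

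Let $\tilde Z$ have the same values as $Z$, with the probability of $z$ multiplied by $\exp(h_*^Tz_X-L(h_*))$. Put $v=E\tilde Z$, which belongs to $F$. Since $v_X=\nabla L(h_*)=2\Sigma h_*$, we have $v_X^T\Sigma^{-1}v_X\le8x$. The maximality of $h_*$ gives

$$\log Ee^{h^T(\tilde Z-v)_X}=L(h_*+h)-L(h_*)-2h^T\Sigma h_*\le h^T\Sigma h .$$

Thus $(\tilde Z-v)/2$ is a confounder of level $\rho$ with values in $F$. It follows that $E\|\tilde Z\|\le\|v\|+2\Delta(F,\rho)^{1/2}$, and (10) completes the proof. ∎

**Proof of Theorem 2.** The bound $r(s,\rho)$ satisfies Assumption M2, with $\psi(\rho)=r(F_0,\rho)$.

For the lower bound, fix $F$ and $\rho$, and put $t=t(F,\rho)$ and $x=\log(et/\psi(\rho))$. By (2), $\Delta(F,\rho)\le2\kappa t$.

Let $v\in F$ satisfy $v_X^T\Sigma_\rho^{-1}v_X\le x$. Then $|h^Tv_X|\le\Lambda_\rho(h)+x/2$, so $v$ multiplied by a random sign is a $(\rho,x)$-confounder. Fact 1 with $p=\psi(\rho)/(4et)$ gives

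$$p\|v\|^2\le\kappa(pt+2\psi(\rho)),$$

so $\|v\|^2\le(1+8e)\kappa t$. This step plays the role of the constrained risk inequality of Brown and Low [5]. Together with (10) and $\kappa\le2\Pi$, these estimates give $Q\le C\Pi$.

For the upper bound, assume that $Q<\infty$. The function $\log(ey)/y$ is decreasing for $y\ge1$. Hence (5) and (11) imply

$$R^*(F,\rho)+\omega\big(F,\rho,\log(et/\psi(\rho))\big)\le Qt\quad\text{for all }t\ge t(F,\rho). \tag{12}$$

Suppose first that $\Sigma_\rho=\rho\Sigma_1$. In Lemma 2, take

$$x_k=\max_{\rho\le\rho_k}\frac{2\rho}{\rho_k}\log\frac{et_k}{\psi(\rho)},\qquad M=1152\,Q.$$

Then $x_k\ge2$, and (a) holds with $\theta=\rho_k/\rho$.

Suppose that a $(\rho_k,x_k)$-confounder has its values in $T_k$. It has finitely many values, and $\mathcal F$ is totally ordered. Hence all its values lie in one $F\in\mathcal F$ with $r(F,1)\le2t_k$. For this $F$, inequality (12) applies with $t=2t_k$ and every $\rho\le\rho_k$. In particular, $R^*(F,\rho_k)\le2Qt_k$. If $\rho$ attains the maximum defining $x_k$, then

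$$\omega(F,\rho_k,8x_k)=\omega\big(F,\rho,16\log(et_k/\psi(\rho))\big)\le32Qt_k .$$

Lemma 3 now gives $z\in T_k$ with $\|z\|^2\le128Qt_k=Mt_k/9$. This contradicts the definition of $T_k$. Thus (b) holds, and Lemma 2 gives $\Pi\le20M$.

For general $\Sigma_\rho$, take $x_k=2\log(et_k/\psi(1))$, $\theta=1$ and $M=1152\,Q'$. Then (a) holds. Inequality (12) holds with $\psi(1)$ and $Q'$ in place of $\psi(\rho)$ and $Q$. It gives $R^*(F,\rho_k)\le2Q't_k$ and $\omega(F,\rho_k,8x_k)\le32Q't_k$. The same contradiction proves (b). ∎

**Proof of Corollary 1.** Put $y=\log(eR^*(F)/R^*(F_0))\ge1$. By (11), $r^*(F)\le5yR^*(F)$. Therefore

$$\log\frac{er^*(F)}{r^*(F_0)}\le y+\log(5y)\le3y.$$

Thus $Q\le3$ for the bound $r^*$, and Theorem 2 gives the first statement.

For the converse, let $r(F)$ and $r(F_0)$ be the maximal risks of the given estimator. We may assume that $r(F)<\infty$. On the family $\{F_0,F\}$, these bounds have price at most $1$. Theorem 2 gives

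$$R^*(F)+\omega\big(F,\log(er(F)/r(F_0))\big)\le Cr(F).$$

The logarithm is at least $1\vee(y-\log b)\ge y/(1+\log b)$. The claim follows from (11). ∎

**Proof of Corollary 2.** Take $\mathcal F=\{F\}$ and $r(F,\rho)=R^*(F,\rho)$. Then $Q\le5$ by (11), which proves the first statement. Inequality (6) follows from (8) and (10). ∎

### 5.4 Proofs of Theorems 3 and 4

We use the standard local error bound for spline approximation; see Schumaker [20, Section 6.4].

**Fact 2** *Let $1\le m\le q$, $s\in W_m^2[0,1]$, and let $D$ be a positive integer. There is a spline $u$ of order $q$ with $D$ equal knot intervals such that, on each knot interval $I$,*

$$\sup_I|s-u|^2\le C_qD^{1-2m}\int_{I'}(s^{(m)})^2,$$

*where $I'$ is the set of points of $[0,1]$ within distance $q/D$ of $I$.*

If $D\le n$, each interval contains at most $2n/D$ design points. Summing over the intervals gives

$$\|s-u\|_n^2\le C_q'D^{-2m}\quad\text{for }s\in F_m. \tag{13}$$

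The lower bounds use a Gaussian version of a confounder.

**Lemma 4** *For each $m$ there is $b_m\in(0,1]$ with the following property. Let $D\in[1,n]$ be real, and put $v=b_mD^{-2m}$. There are centered stationary Gaussian errors with*

$$c(0)=1+v,\qquad|c(k)|\le v\,I(|k|<n/D)\quad\text{for }k\ne0,$$

*such that every estimator satisfies $R_0+R_1\ge v/4$. Here $R_0$ is its risk at $s=0$ under these errors, and $R_1$ is its maximal risk on $F_m$ under i.i.d. $N(0,1)$ errors.*

Proof. Convolve Gaussian white noise with a smooth function of unit $L^2$ norm supported in $[0,1]$. This gives a stationary process $\zeta$ with smooth paths and variance one, whose covariance vanishes outside $(-1,1)$.

Put $Z(x)=\sqrt v\,\zeta(Dx)$. Its expected squared Sobolev norm is at most $C_mvD^{2m}$. For small enough $b_m$, Markov's inequality gives $P(Z\notin F_m)\le1/12$. Since $E\|Z\|_n^2=v$ and $E\|Z\|_n^4\le3v^2$, the Cauchy–Schwarz inequality gives

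$$E\|Z\|_n^2I(Z\in F_m)\ge v/2.$$

Let $G$ be an independent standard Gaussian vector, and put $Y=Z_X+G$. This vector has the stated autocovariances, and we take its distribution as the error distribution. Given $Z$, it is also a sample from (1) with $s=Z$ and i.i.d. errors. Therefore

$$v/2\le2E\|\hat s(Y)\|_n^2+2E\|\hat s(Y)-Z\|_n^2I(Z\in F_m)\le2R_0+2R_1. \qquad∎$$

**Proof of Theorem 3.** (i) We follow the usual model selection argument of Birgé and Massart [4], identifying functions with their values at the design points. Note that $\dim S_j\le\ell_j$ and $\sum_je^{-\ell_j}\le1$.

Let $P$ be an orthogonal projection of rank $d$, and let $G$ be an independent standard Gaussian vector. For $W\in\mathcal N_\rho$,

$$Ee^{|PW|^2/(4\rho)}=Ee^{G^TPW/\sqrt{2\rho}}\le Ee^{|PG|^2/4}=2^{d/2}.$$

Fix $j$ and $u\in S_j$. Let $P_{j'}$ be the projection onto $S_j+S_{j'}$, and put

$$\chi=\sup_{j'}\big(|P_{j'}W|^2/\rho-6\ell_j-6\ell_{j'}\big)_+ .$$

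Then $Ee^{\chi/4}\le1+\sum_{j'}e^{-\ell_{j'}}\le2$, so $E\chi\le3$.

If $\hat j$ is the index selected in (7), then

$$|\hat s_a-s|^2\le|u-s|^2+2W^T(\hat s_a-u)+24a(\ell_j-\ell_{\hat j}).$$

Moreover,

$$2W^T(\hat s_a-u)\le\tfrac12|\hat s_a-s|^2+\tfrac12|u-s|^2+4|P_{\hat j}W|^2.$$

Hence, whenever $a\ge\rho$,

$$\|\hat s_a-s\|_n^2\le3\|u-s\|_n^2+\frac{96a\ell_j+8\rho\chi}{n}. \tag{14}$$

Take $q=m$, $J=\lceil\log_2n^{1/(2m+1)}\rceil$ and all $2^J-1$ knots. Then $\ell_j\le C_mn^{1/(2m+1)}$, and (13) proves (i).

(ii) Put $c_m=b_m/8$. In Lemma 4, choose $D$ so that $v=8a\varepsilon_{n,m}$. The restrictions on $a$ ensure that $1\le D\le n$. Since $R_1\le a\varepsilon_{n,m}$, we obtain $R_0\ge a\varepsilon_{n,m}$. The errors satisfy

$$\sum_k|c(k)|\le1+\frac{3vn}D=1+3b_m^{-1/(2m)}(8a)^{1+1/(2m)}.$$

(iii) If $a_n\to\infty$, use $\hat s_{a_n}$ and part (i). Otherwise, $a_n$ is bounded along a subsequence. Along this subsequence, the assumed bound for $m=1$ and part (ii) give a fixed $\rho$ for which the maximal risk at $s=0$ over $\mathcal G(\rho)$ is eventually at least $n^{-2/3}$. The assumed bound for $m=2$ makes this risk $O(n^{-4/5})$, a contradiction.

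(iv) All estimates in this part are uniform over the stated classes. Put $d=\lfloor\sqrt n\rfloor$ and $\rho=1/2+\sum_k|c(k)|$. Since $\int(s')^2\le1$, the contribution of $s$ to $V_i$ is at most $(d/n)^{1/2}\le n^{-1/4}$ in absolute value. It changes $\hat c(k)$ by $O(n^{-1/4})$ in $L^{10}$.

Without this contribution, $\hat c(k)$ is a Gaussian quadratic form with mean $c(k)-(c(k+d)+c(k-d))/2$. Its variance is $O(1/n)$ by Isserlis' formula and the summability of $\bar c$. Since the moments of centered Gaussian quadratic forms are comparable, its centered $L^{10}$ norm is $O(n^{-1/2})$.

The tails of $\sum_k\bar c(k)$ tend to zero, so

$$|\hat a-\rho-1/2|\le o(1)+\xi_n,$$

where the first term is nonrandom and $\xi_n$ has $L^{10}$ norm $O(n^{-1/4}\log n)$. It follows that $E\hat a=O(1)$ and $P(\hat a<\rho)=O(n^{-2})$.

Inequality (14) holds for each outcome with $\hat a\ge\rho$. That event therefore contributes $O(\varepsilon_{n,m})$ to the risk. On its complement, comparing (7) at $\hat s_{\hat a}$ and at the spline $u$ used in (i) gives $\|\hat s_{\hat a}-s\|_n^2\le C(1+|W|^2/n)$. By the Cauchy–Schwarz inequality, the complement contributes $O(1/n)$. ∎

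**Proof of Theorem 4.** Consider the least squares spline of order $q$ with $D\le n$ equal knot intervals. Its variance term is at most that of the projection onto piecewise polynomials of order $q$ on the same intervals. On each interval, this projection has rank at most $q$. The covariance matrix of the errors in the interval has norm at most $C_\alpha(n/D)^{1-\alpha}$, by its absolute row sums. With (13), the risk on $F_m\times\mathcal H(\alpha)$ is at most

$$C_{q,\alpha}\big(D^{-2(m\wedge q)}+(D/n)^\alpha\big). \tag{15}$$

Next, apply Lemma 4 with $D=n^{\alpha'/(2m+\alpha')}$. Then $v\le(D/n)^{\alpha'}\le1$. For $|k|<n/D$, we have $2(1+|k|)^{-\alpha'}\ge(D/n)^{\alpha'}$. Thus the errors in the lemma belong to $\mathcal H(\alpha')$.

Write $R_n(m,\alpha)$ for the maximal risk of any given estimator. I.i.d. $N(0,1)$ errors belong to every $\mathcal H(\alpha)$, and $0$ belongs to every $F_{m'}$. Therefore, for all $m,m',\alpha,\alpha'$,

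$$R_n(m,\alpha)+R_n(m',\alpha')\ge\frac{b_m}4\,n^{-\beta(m,\alpha')}. \tag{16}$$

Taking equal pairs in (16), and $q=m$ and $D=\lceil n^{\alpha/(2m+\alpha)}\rceil$ in (15), confirms the minimax rate.

Part (i) follows from (16), because $\beta(m,\alpha')$ is strictly smaller than both $\beta(m,\alpha)$ and $\beta(m',\alpha')$.

For (ii), take $q=2$ and $D=\lceil n^{1/4}\rceil$ in (15). The variance term is $O(n^{-3\alpha/4})$, and $\beta(m,\alpha)<\alpha$. For $m=1$, the squared bias is $O(n^{-1/2})$, and $\beta(1,\alpha)<2/3$. For $m\ge2$, it is $O(n^{-1})$. Thus $\tau=3/4$ is attained.

Finally, suppose that some $\tau>3/4$ is attained. We have $\beta(1,\alpha)\to2/3$ as $\alpha\to1$, and $\beta(m',2/3)\to2/3$ as $m'\to\infty$. We can therefore choose $\alpha$ and $m'$ so that both $R_n(1,\alpha)$ and $R_n(m',2/3)$ are $o(n^{-1/2})$. Since $\beta(1,2/3)=1/2$, this contradicts (16). ∎
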